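# Node Ordering by Summed Similarity Is Constant-Factor Optimal When Duplicates Copy Earlier Records

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowdsourced entity resolution recovers a partition of $n$ records into $k$ entities by asking an oracle whether two records match. Simple heuristics choose the questions from a similarity matrix. Their known guarantees either lose a factor of order $k$ or assume independent noise in the similarities. We ask whether such a heuristic can compete with the best adaptive strategy for the given matrix.

We study the copying model, which includes the sequential distance dependent Chinese restaurant process. The order of creation of the records is known, and each duplicate independently copies an earlier record with probability proportional to their similarity. The matrix is otherwise arbitrary. The oracle is perfect, and a strategy must certify its answer.

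We prove that node ordering, with entities ranked by *summed* similarity, asks in expectation at most $\min\{200,\,1+\frac12\log_2k\}$ times as many queries as the best strategy. This holds for every matrix, even against strategies that are told the first record of each entity. Edge ordering, and node ordering by maximum similarity, can lose a factor $\Omega(\sqrt n)$ in the same model. The main tool is a lower bound showing that later records cannot reveal much about earlier ones at low cost.

## 1 Introduction

Entity resolution (ER) groups the records of a database by the real-world entity that they describe. Automatic similarity scores are rarely accurate enough for this task, so a crowd or an expert is asked about selected pairs. Answers are costly, and transitivity makes many of them unnecessary. The problem is to decide which pairs to ask about.

Two heuristics started this line of work. *Edge ordering* (Wang et al. 2013) goes through the pairs by decreasing similarity. *Node ordering* (Vesdapunt, Bellare and Dalvi 2014) inserts one record at a time and tries the most similar entities first. Both do well in experiments. The question behind their study is whether a much more elaborate strategy could do much better on the same data.

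**Motivating example.** Suppose that citations are produced by copying earlier citations, with typing errors. A new citation has probability $0.3$ of being a copy of a certain citation of paper $A$. It has probability $0.14$ of being a copy of each of five known citations of paper $B$. Its most similar record belongs to $A$, yet it is better to ask about $B$ first.

It is less clear that we should resolve this citation now at all. Later citations may have been copied from it. They must be resolved anyway, and their answers carry information about it. A clever strategy could postpone the record, work from the newest records backwards, or compare unresolved records with each other. We show that all such devices together save at most a constant factor.

Wang et al. originally claimed that edge ordering minimizes the expected number of queries. Vesdapunt et al. showed that the optimization problem is NP-hard; see also Wang et al. (2014). They also showed that edge ordering can lose a factor of order $n$, and that node ordering loses at most $O(k)$. Firmani, Saha and Srivastava (2016) study the related objective of progressive recall under a noise model for the scores.

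Mazumdar and Saha (2017a) analyzed both heuristics when the similarities are independent, with law $f_g$ inside entities and $f_r$ between them. They later gave an algorithm with $O(k^2\log n/\mathcal H^2)$ queries for laws on an alphabet of fixed size, where $\mathcal H^2$ is the squared Hellinger divergence, and a lower bound $\Omega(\min\{nk,k^2/\mathcal H^2\})$ (Mazumdar and Saha 2017b). These bounds concern the worst partition and average over the matrix. They do not compare a heuristic with the best strategy for the matrix at hand. Lutz et al. (2021) study optimal strategies for random partitions when there are no similarities.

Copying is a standard way to relate a partition to arbitrary pairwise scores. It underlies the sequential distance dependent Chinese restaurant process (Blei and Frazier 2011) and the Ewens–Pitman attraction distribution (Dahl, Day and Tsai 2017). It also underlies phylogenetic models of name variation (Andrews, Eisner and Dredze 2012) and antecedent models of coreference (Durrett and Klein 2013). Summing antecedent probabilities over a cluster has been used in active learning for coreference (Li, Stanovsky and Zettlemoyer 2020). We know of no earlier approximation guarantee for the query cost in this model beyond the general $O(k)$.

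**Contributions.** All results assume the copying model with a known order of creation and a perfect oracle.

1. We prove an information theoretic lower bound for every similarity matrix. It also applies to strategies that mislabel some records (Theorem 1).
2. Node ordering by summed similarity is within a factor $\min\{200,1+\frac12\log_2k\}$ of the best certifying strategy (Theorem 2). So an explicit formula gives the optimal query cost of every instance up to an absolute constant. The guarantee covers sparse matrices, for which most pairs of entities need not be compared.
3. If only negative answers are counted, and every record after the first has a possible source, the worst-case ratio is $\frac12\log_2n+O(1)$ (Theorem 3).
4. Scores that are wrong by a factor $\lambda$ cost a further factor of at most $2\sqrt\lambda$. The two original rules can lose $\Omega(\sqrt n)$, but random perturbation of the scores repairs the original node ordering rule (Corollary 1 and Proposition 1).

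The copying model is different from the model of Mazumdar and Saha, in which every pair inside an entity is drawn from $f_g$. We make no claim about that model, or about an unknown order of creation. The constant 200 is not optimized.

## 2 System model and techniques

### 2.1 Crowdsourced entity resolution with copied duplicates

The records $1,\dots,n$ are numbered in order of creation. The similarity matrix $W=(w_{uv})_{u<v}$ is nonnegative. We scale each nonzero column so that $\sum_{u<v}w_{uv}=1$. For a set $X$ of records, write
$$w_v(X)=\sum_{u\in X,\ u<v}w_{uv}.$$

A set $O$ of $k$ records, the *originals*, is fixed. It contains every record whose column is zero, including record 1. The other $m=n-k$ records are *duplicates*. Each duplicate $v$ independently chooses a *source* $\sigma(v)<v$, with
$$\Pr(\sigma(v)=u)=w_{uv}.$$
The source links form a forest rooted at the originals. Its trees are the entities $V_1,\dots,V_k$.

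Let $x_v\in[k]$ be the *label* of $v$, so that $v\in V_{x_v}$. Let $T_v$ consist of $v$ and all its descendants. Put $p_{v,i}=w_v(V_i)$. This number depends only on the labels of earlier records, and a duplicate $v$ has label $i$ with conditional probability $p_{v,i}$.

Our results hold for each fixed $W$ and $O$. They therefore also hold when $W$ and $O$ are random, provided that the sources have the above conditional law. This covers the following cases.

- *Priors built from similarities.* The sequential distance dependent Chinese restaurant process has this form. So does the Ewens–Pitman attraction distribution with a known order.
- *Noisy copying.* Suppose each record $v$ independently chooses the source $u<v$ with probability $\pi_{uv}$, and is otherwise an original. The content $y_v$ of a duplicate is drawn from any channel $\Gamma(\cdot\mid y_u)$, and that of an original from a fixed law. The joint density factors over the records. Given the contents and $O$, the sources are thus independent, with $w_{uv}\propto\pi_{uv}\Gamma(y_v\mid y_u)$.
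- *Noisy scores.* With the same prior on sources, suppose independent scores $s_{uv}$ have density $f_g$ when $u=\sigma(v)$ and density $f_r>0$ otherwise. Then $w_{uv}\propto\pi_{uv}f_g(s_{uv})/f_r(s_{uv})$.

A query names two records. The answer is *green* if they belong to the same entity and *red* otherwise. Sources are never revealed.

A partition is *feasible* if every record that is not first in its block has positive similarity to an earlier member of that block. A strategy is *certifying* if, on every feasible partition, it stops with both of the following properties:

1. the green answers connect each entity;
2. no other feasible partition agrees with the answers.

When all similarities are positive, this is the usual requirement that every pair be either queried or inferred by transitivity. Zero similarities model pairs that have been pruned as possible sources.

Let $\mathrm{OPT}$ be the least expected number of queries of a certifying strategy. The strategy may be adaptive, randomized and computationally unbounded. It may depend on both $W$ and $O$.

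### 2.2 The heuristic algorithms

**The Edge ordering algorithm.** Go through the pairs by nonincreasing $w_{uv}$, and query each pair whose answer cannot yet be inferred.

**The Node ordering algorithm.** Go through the records in order of creation. For record $v$, rank the existing clusters $C$ that have $w_v(C)>0$. Query one member of each cluster in turn until an answer is green. If none is green, start a new cluster.

The *max rule* ranks clusters by $\max_{u\in C}w_{uv}$. This is the ranking of Vesdapunt et al., who take the records in a different order. The *sum rule* ranks clusters by $w_v(C)$. Ties are broken arbitrarily. Neither rule uses $O$ or $k$.

Two quantities govern the cost:
$$
Z=\mathbb E\sum_{v\in O}\big|\{i:p_{v,i}>0\}\big|,
\qquad
D=\mathbb E\sum_{v\notin O}D_v,
\quad\text{where }D_v=\sum_{i<j}\min\{p_{v,i},p_{v,j}\}.
$$
Here $1+D_v$ is the expected number of guesses needed to find $x_v$ when labels are tried in order of decreasing probability (Massey 1994).

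**Lemma 1.** *Node ordering is certifying. Under the sum rule it receives $m$ green answers and, in expectation, $Z+D$ red answers. Every certifying strategy receives at least $m$ green answers and, in expectation, at least $Z$ red answers.*

*Proof.* Suppose the answers determine the partition of the records before $v$, among feasible partitions. A green answer then places $v$. If all its answers are red, feasibility forces $v$ to start a new entity. By induction, node ordering is certifying.

An original $v$ receives one red answer for each $i$ with $p_{v,i}>0$. A duplicate $v$ receives one green answer. For each pair of entities, it also receives a red answer from the higher ranked one exactly when it belongs to the lower ranked one. Under the sum rule, this has conditional probability $\min\{p_{v,i},p_{v,j}\}$.

For a general strategy, property 1 requires $m$ green answers. If $v\in O$ and $p_{v,i}>0$, merging the entity of $v$ with $V_i$ gives another feasible partition. Property 2 therefore requires a red answer between these two entities. Different pairs $(v,i)$ give different pairs of entities. ∎

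## 3 Information theoretic lower bound

By Lemma 1, the only part of the cost that another strategy might avoid is $D$. The next theorem shows that when $D$ dominates $m$, a constant fraction of it is unavoidable.

**Theorem 1.** *Fix any $W$ and $O$ in the copying model. Consider any randomized adaptive strategy that knows $W$ and $O$ and outputs a label for every record. Let $R$ be its expected number of red answers and $M$ its expected number of wrong labels. Then*
$$D\le\max\big\{199\,m,\ \ 91\,\big(2R+(k-1)M\big)\big\}.$$

The proof is in Section 5. It starts from the familiar comparison of neighboring hypotheses, as in Assouad's lemma (Assouad 1983) and the one-inclusion graph (Haussler, Littlestone and Warmuth 1994). Moving $T_v$ from entity $i$ to entity $j$ gives two partitions. Telling them apart takes a query that is red in one of them.

The difficulty is that the sets $T_v$ are nested, so one red answer can serve many ancestors at once. With two entities this really happens (Proposition 2). We show that it cannot happen too often when both $i$ and $j$ are unlikely labels for $v$. In that case the probability mass of $v$'s descendants can be diverted to the other labels at a small cost in relative entropy. These costs can be summed over $v$ without double counting.

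## 4 Main results: Analysis of the heuristics

**Theorem 2 (Node ordering).** *For every $W$ and $O$ in the copying model, the expected number $m+Z+D$ of queries made by the sum rule satisfies*
$$\mathrm{OPT}\ \le\ m+Z+D\ \le\ \min\Big\{200,\ 1+\tfrac12\log_2k\Big\}\cdot\mathrm{OPT}.$$

Green answers cannot be avoided, so one may also wish to compare only the red ones. Then a constant ratio is impossible.

**Theorem 3 (Red answers).** *In the copying model, suppose every column of $W$ other than the first is nonzero. The expected number of red answers of the sum rule is at most $2+\frac12\log_2n$ times that of any certifying strategy. For infinitely many $n$, there is such an instance with ratio $1+\frac12\log_2(n-1)$.*

Both theorems are proved in Section 6. The guarantee tolerates inaccurate scores, and it extends to a randomized form of the max rule.

**Corollary 1.** *For every $W$ and $O$ in the copying model, the following hold.*

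*(a) Suppose $c_vw_{uv}\le\hat w_{uv}\le\lambda c_vw_{uv}$ for some numbers $c_v>0$ and $\lambda\ge1$. The sum rule run on $\hat W$ makes at most $400\sqrt\lambda\cdot\mathrm{OPT}$ queries in expectation.*

*(b) Let the $E_{uv}$ be independent standard exponential variables. The max rule run on the scores $w_{uv}/E_{uv}$ makes at most $400\cdot\mathrm{OPT}$ queries in expectation.*

*Proof.* In both cases the originals still cost $Z$.

(a) Entity $j$ can precede entity $i$ only if $p_{v,i}\le\lambda p_{v,j}$. The expected number of queries for a duplicate $v$ is therefore at most
$$\sum_{i,j}p_{v,i}\,\mathbf 1\{p_{v,i}\le\lambda p_{v,j}\}\le\sum_{i,j}\min\{p_{v,i},\lambda p_{v,j}\}\le\sqrt\lambda\,(2D_v+1),$$
by Lemma 7 in the Appendix. The total is at most $2\sqrt\lambda\,(m+Z+D)$.

(b) The reciprocals of the entities' maximum scores are independent exponentials with rates $p_{v,i}$. As in the analysis of move-to-front lists (Rivest 1976), the pair $\{i,j\}$ contributes
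$$\frac{2p_{v,i}p_{v,j}}{p_{v,i}+p_{v,j}}\le2\min\{p_{v,i},p_{v,j}\}$$
red answers in expectation. The total is at most $m+Z+2D$.

Theorem 2 now gives both claims. ∎

### 4.1 Illustration: two families of instances

The first family shows that the unmodified heuristics have no comparable guarantee.

**Proposition 1.** *For every $k\ge2$, there is an instance with $n=2k^2+k$ on which $\mathrm{OPT}\le4k^2$, while edge ordering and the max rule each make at least $k^2(k-1)/2$ queries in expectation.*

*Proof.* Let $O=\{1,\dots,k\}$, with zero columns. Next come $k^2$ *middle* records, each with weight 1 on record 1. Put $N=k^2+2(k-1)$. The last $k^2$ records each have weight $2/N$ on each of $2,\dots,k$, and weight $1/N$ on each middle record.

A record in the last group belongs to the entity of record 1 with probability $k^2/N\ge1/2$. In that case both heuristics first compare it with $2,\dots,k$, and none of these answers can be inferred.

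For the sum rule, $m=2k^2$, $Z=0$ and $D=k^2\binom k2\frac2N\le k^2$. ∎

The second family shows that looking ahead can help.

**Proposition 2.** *For every $L\ge1$, there is an instance with $n=2^L+1$ and $k=2$ on which the sum rule receives $1+L/2$ red answers in expectation, while a certifying strategy receives exactly one. All columns other than the first are nonzero.*

*Proof.* Place the records at positions $0,1,\dots,2^L$. The two endpoints are the originals, with $w_{12}=1$. The other records are created in $L$ rounds of bisection. Each new midpoint has weight $1/2$ on each of its two current neighbors.

By induction, after each round one entity is a prefix of the occupied positions and the other is the remaining suffix. Exactly one midpoint per round thus has neighbors in different entities. Hence $Z=1$ and $D=L/2$.

Querying all consecutive positions certifies such a partition with one red answer. On any other feasible partition, the strategy can finish by node ordering. ∎

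The independence of the sources is also needed. Suppose a record copies a uniformly random original. Let it be followed by $\lceil\log_2k\rceil$ records that spell out its label in binary, each by copying original 1 or original 2. Resolving this group in order takes at least $(k+1)/2$ queries on average. Reading the digits first takes $O(\log k)$. With $k^2$ independent groups, the ratio is $\Omega(k/\log k)$.

## 5 Analysis of the lower bound: proof of Theorem 1

We may assume that $D>199m$. Put $\eta=1/10$. Throughout this section, sums over $v$ and $u$ range over duplicates.

### 5.1 Marks

Give each duplicate $v$ an independent variable $U_v$, uniform on $(0,1]$ and hidden from the strategy. Call $(\sigma(v),U_v)$ the *data of $v$*.

For distinct labels $i,j$, say that a duplicate $v$ is *$(i,j)$-marked* if
$$x_v=i,\qquad\max\{p_{v,i},p_{v,j}\}\le\eta,\qquad U_v\,p_{v,i}\le p_{v,j}.$$
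Given the data of all other records, this event has probability
$$f_v(i,j)=\min\{p_{v,i},p_{v,j}\}\cdot\mathbf 1\big\{\max\{p_{v,i},p_{v,j}\}\le\eta\big\}.\tag{1}$$
Note that $f_v(i,j)=f_v(j,i)$.

At most nine labels have $p_{v,i}>\eta$. The pairs containing any one of them contribute at most 1 to $D_v$. Therefore
$$A:=\mathbb E\sum_v\sum_{i<j}f_v(i,j)\ \ge\ D-9m.\tag{2}$$

### 5.2 Pruned subtrees

Fix a duplicate $v$ and distinct labels $i,j$. We give each record, in order, one of four *tags*: $*$, $i$, $j$ or $\circ$.

Record $v$ gets the tag $*$. A record before $v$, or an original after $v$, gets the tag $i$ if it lies in $V_i$, the tag $j$ if it lies in $V_j$, and $\circ$ otherwise.

For a duplicate $u>v$, let $\kappa_u,a_u,b_u,r_u$ be the weights under $w_u$ of the earlier records tagged $*,i,j,\circ$, respectively. These four numbers sum to 1. Call $u$

- *$i$-exposed* if $\max\{a_u+\kappa_u,\ b_u\}\le\eta$ and $U_u(a_u+\kappa_u)\le b_u$;
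- *$j$-exposed* if $\max\{b_u+\kappa_u,\ a_u\}\le\eta$ and $U_u(b_u+\kappa_u)\le a_u$;
- *exposed* if at least one of these holds.

Record $u$ takes the tag of its source, with one exception: **if $u$ is exposed and its source is tagged $*$, then $u$ gets the tag $\circ$.**

Let $K_v$ be the set of records tagged $*$. We suppress its dependence on $\{i,j\}$. Without the exception, this set would be $T_v$. With it, $K_v\subseteq T_v$, and $K_v$ contains the source of each of its members other than $v$. In both cases, the records tagged $i$ are $V_i\setminus T_v$ and those tagged $j$ are $V_j\setminus T_v$.

Call $v$ *$\{i,j\}$-safe* if $K_v=T_v$. Define
$$\Lambda_v(i,j)=\sum_{u>v:\ u\ i\text{-exposed}}\kappa_u,
\qquad
\Lambda_v(j,i)=\sum_{u>v:\ u\ j\text{-exposed}}\kappa_u.$$
The tags, safety and these two sums **do not depend on the data of $v$**.

Let $\mathcal F_v$ be generated by the sources of the duplicates before $v$ and by all $U_u$ with $u\ne v$. Then $f_v(i,j)$ is $\mathcal F_v$-measurable.

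**Lemma 2.**
$$\Pr\big(v\text{ is }\{i,j\}\text{-safe}\mid\mathcal F_v\big)\ \ge\ \exp\Big(-\tfrac{17}{16}\,\mathbb E\big[\Lambda_v(i,j)+\Lambda_v(j,i)\mid\mathcal F_v\big]\Big).$$

*Proof.* Condition on $\mathcal F_v$. Let $\tilde P$ be the law of the tag sequence. Let $P$ be the law of the sequence obtained without the exception.

Given a sequence of earlier tags, the tag of a duplicate $u>v$ has probabilities $(\kappa_u,a_u,b_u,r_u)$ under $P$. It has the same probabilities under $\tilde P$, unless $u$ is exposed. If $u$ is exposed, its probabilities under $\tilde P$ are $(0,a_u,b_u,r_u+\kappa_u)$.

An exposed record has $\kappa_u\le\eta$ and $r_u\ge1-2\eta$, so $\kappa_u/r_u\le1/8$. Since $(1+t)\ln(1+t)\le t+t^2/2$ for $t\ge0$, the relative entropy of this step is
$$(r_u+\kappa_u)\ln\Big(1+\frac{\kappa_u}{r_u}\Big)\le\kappa_u+\frac{\kappa_u^2}{2r_u}\le\frac{17}{16}\,\kappa_u.$$
The chain rule gives
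$$\mathrm{KL}(\tilde P\,\|\,P)\le\tfrac{17}{16}\,\mathbb E\big[\Lambda_v(i,j)+\Lambda_v(j,i)\mid\mathcal F_v\big].$$

Let $\mathcal E$ be the support of $\tilde P$. By Jensen's inequality,
$$P(\mathcal E)=\mathbb E_{y\sim\tilde P}\big[P(y)/\tilde P(y)\big]\ge e^{-\mathrm{KL}(\tilde P\|P)}.$$
In a sequence belonging to $\mathcal E$, no record that is exposed with respect to that sequence has the tag $*$. Suppose the sequence obtained without the exception lies in $\mathcal E$. By induction on $u$, the exception is then never invoked and the two sequences coincide. Hence $K_v=T_v$. ∎

### 5.3 Summing over the marked records

**Lemma 3.** *If $v<v'$ are both $(i,j)$-marked, then $K_v\cap T_{v'}=\emptyset$.*

*Proof.* Use the tags defined for $v$. Since $x_v=i$, we have $T_v\subseteq V_i$. Consequently
$$a_{v'}+\kappa_{v'}\le p_{v',i},\qquad b_{v'}=p_{v',j}.$$
The conditions for $v'$ to be marked now imply that $v'$ is $i$-exposed. Thus $v'\notin K_v$. Since $K_v$ contains the source of each of its members other than $v$, no descendant of $v'$ lies in $K_v$ either. ∎

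**Lemma 4.**
$$\mathbb E\sum_v\sum_{i<j}f_v(i,j)\big(\Lambda_v(i,j)+\Lambda_v(j,i)\big)\ \le\ 4D+m.$$

*Proof.* The quantity $\Lambda_v(i,j)$ does not depend on the data of $v$. By (1) and the symmetry of $f_v$, the left side equals
$$\mathbb E\sum_{i\ne j}\ \sum_{v\ (i,j)\text{-marked}}\Lambda_v(i,j).\tag{3}$$

Fix an outcome, an ordered pair $(i,j)$ and a duplicate $u$. Let $\mathcal V$ be the set of $(i,j)$-marked records $v<u$ whose tags make $u$ $i$-exposed. The contribution of $u$ to the inner sum in (3) is $\sum_{v\in\mathcal V}w_u(K_v)$.

Suppose $\mathcal V$ is nonempty, and let $v_0$ be its last member. By Lemma 3, the sets $K_v$ with $v\in\mathcal V$ are pairwise disjoint, and those with $v\ne v_0$ lie in $V_i\setminus T_{v_0}$. Hence
$$\sum_{v\in\mathcal V}w_u(K_v)\le w_u(K_{v_0})+w_u(V_i\setminus T_{v_0}).$$
The right side is at most $p_{u,i}$. It also equals $\kappa_u+a_u$ for the tags of $v_0$. Since these tags make $u$ $i$-exposed, it is at most $b_u/U_u=p_{u,j}/U_u$.

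Therefore (3) is at most
$$\mathbb E\sum_u\sum_{i\ne j}\min\{p_{u,i},\ p_{u,j}/U_u\}.$$
Apply Lemma 7 with $\lambda=1/U_u$. The diagonal terms $i=j$ sum to 1, so the inner sum is at most $U_u^{-1/2}(2D_u+1)-1$. The variable $U_u$ is independent of $D_u$, and $\mathbb E\,U_u^{-1/2}=2$. Each $u$ thus contributes at most $4\,\mathbb ED_u+1$. ∎

### 5.4 Charging the strategy

Define
$$A_{\rm safe}=\mathbb E\sum_v\sum_{i<j}f_v(i,j)\,\mathbf 1\{v\text{ is }\{i,j\}\text{-safe}\}.$$

**Lemma 5.** $A_{\rm safe}\le2R+(k-1)M$.

*Proof.* Call a triple $(v,i,j)$ *paid* if $v$ is $(i,j)$-marked and $\{i,j\}$-safe, and at least one of the following occurs:

- the strategy outputs a wrong label for $v$;
- it receives a red answer between $T_v$ and $V_j$.

We first bound the number of paid triples from above. A wrong label accounts for at most $k-1$ triples. For a fixed $(i,j)$, Lemma 3 shows that the sets $T_v$ of the safe $(i,j)$-marked records are pairwise disjoint. Given a red answer, choosing which endpoint lies in $T_v$ determines $(i,j)$, and then determines $v$. So a red answer accounts for at most two triples. The expected number of paid triples is at most $2R+(k-1)M$.

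For the lower bound, fix $v$ and $i<j$. Condition on the strategy's coins and on the data of all records other than $v$. Suppose that $v$ is $\{i,j\}$-safe and $f_v(i,j)>0$. The partition now depends only on $x_v$. Compare the two runs with $x_v=i$ and $x_v=j$.

If they receive identical answers, they output the same label for $v$, and it is wrong in at least one run. Otherwise, consider the first query on which they differ. It joins $T_v$ to a record $t\notin T_v$ with $x_t\in\{i,j\}$. If $x_t=j$, it is a red answer between $T_v$ and $V_j$ in the run with $x_v=i$. The case $x_t=i$ is symmetric.

Hence either $(v,i,j)$ is paid whenever $v$ is $(i,j)$-marked, or $(v,j,i)$ is paid whenever $v$ is $(j,i)$-marked. By (1), each of these markings has conditional probability $f_v(i,j)$. Summing over $v$ and $i<j$ shows that the expected number of paid triples is at least $A_{\rm safe}$. ∎

### 5.5 Completing the proof

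Apply Lemma 2 to each term of $A_{\rm safe}$. Then apply Jensen's inequality to the exponential function, averaging over outcomes, records and pairs $i<j$ with the weights $f_v(i,j)/A$. Together with Lemma 4, this gives
$$A_{\rm safe}\ \ge\ A\exp\Big(-\frac{17}{16}\cdot\frac{4D+m}{A}\Big).$$
Since $m<D/199$, inequality (2) gives $A\ge\frac{190}{199}D$. Also $4D+m\le\frac{797}{199}D$. Therefore
$$A_{\rm safe}\ \ge\ \frac{190}{199}\exp\Big(-\frac{17\cdot797}{16\cdot190}\Big)D\ \ge\ \frac D{91}.$$
Lemma 5 now yields $D\le91\,(2R+(k-1)M)$. ∎

## 6 Analysis of the Node ordering algorithm: proof of Theorems 2 and 3

The logarithmic bounds come from treating each pair of entities separately, much as list update is analyzed one pair of items at a time (Bentley and McGeoch 1985). We combine this with the bound on prediction error by entropy (Hellman and Raviv 1970).

**Lemma 6.** *If a certifying strategy receives $R$ red answers in expectation, then for every $t\ge1$,*
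$$2D\le m(k-1)\log_2(1+1/t)+R\log_2t.$$

*Proof.* By averaging over its coins, we may assume that the strategy is deterministic. Fix $i<j$ and put $S=V_i\cup V_j$. Let $G$ be the labeling $x$ with the labels $i$ and $j$ identified. We bound the conditional entropy $H(x\mid G)$ from both sides.

For $\ell\in\{i,j\}$, put $q_{v,\ell}=p_{v,\ell}/(p_{v,i}+p_{v,j})$ whenever the denominator is positive. Then
$$\Pr(x)=\prod_{v\notin O\cup S}p_{v,x_v}\ \prod_{v\in S\setminus O}(p_{v,i}+p_{v,j})\ \prod_{v\in S\setminus O}q_{v,x_v}.$$
The first two products depend only on $G$. The last sums to 1 over the labelings compatible with $G$, because $q_{v,\cdot}$ depends only on earlier labels. So the last product equals $\Pr(x\mid G)$.

The binary entropy function satisfies $h(q)\ge2\min\{q,1-q\}$. It follows that
$$H(x\mid G)=\mathbb E\sum_{v\notin O}(p_{v,i}+p_{v,j})\,h(q_{v,i})\ \ge\ 2\,\mathbb E\sum_{v\notin O}\min\{p_{v,i},p_{v,j}\},\tag{4}$$
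where terms with $p_{v,i}+p_{v,j}=0$ are omitted.

For the upper bound, note that $G$ determines the answer to every query not contained in $S$. Start with the graph on $S$ whose only edge joins its two originals. Go through the strategy's queries inside $S$, and add a query as an edge if it joins two different components. Since $S$ has only two labels, earlier added edges determine the answers to all the other queries inside $S$.

The final graph is connected, because the strategy is certifying. So exactly $|S|-2$ queries are added. Given $G$, their answers form a binary string that determines $x$. This string has at most $R_{ij}$ red entries, where $R_{ij}$ counts the red answers between $V_i$ and $V_j$.

Compare its law with independent entries that are red with probability $1/(t+1)$. Gibbs' inequality gives
$$H(x\mid G)\le\mathbb E\big[(|S|-2)\log_2(1+1/t)+R_{ij}\log_2t\big].\tag{5}$$
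Sum (4) and (5) over $i<j$, and use $\sum_{i<j}(|V_i|+|V_j|-2)=m(k-1)$. ∎

**Proof of Theorem 2.** The first inequality follows from Lemma 1. For the second, take any certifying strategy, and let $R$ be its expected number of red answers. By Lemma 1, its expected cost is at least $m+R$, and $Z\le R$.

Given $O$, this strategy determines all labels without error. Theorem 1 with $M=0$ gives $D\le199m+182R$. Hence
$$m+Z+D\le200m+183R\le200\,(m+R).$$

Next apply Lemma 6 with $t=k$. We have $(k-1)\log_2(1+1/k)\le\log_2k$. This is immediate for $k\le2$, and for $k\ge3$ the left side is at most $\log_2e<\log_23$. Thus $2D\le(m+R)\log_2k$, and
$$m+Z+D\le\big(1+\tfrac12\log_2k\big)(m+R).\qquad∎$$

**Proof of Theorem 3.** Every original other than the first has a nonzero column, so $R\ge Z\ge k-1$. Lemma 6 with $t=n$ gives
$$2D\le(k-1)\log_2e+R\log_2n\le(2+\log_2n)\,R.$$
Therefore $Z+D\le(2+\frac12\log_2n)R$. Proposition 2 supplies the matching instances. ∎

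## 7 Appendix: An inequality for pairwise minima

**Lemma 7.** *For every probability vector $(p_1,\dots,p_k)$ and every $\lambda>0$,*
$$\sum_{i,j}\min\{p_i,\lambda p_j\}\ \le\ \sqrt\lambda\,\Big(1+2\sum_{i<j}\min\{p_i,p_j\}\Big).$$

*Proof.* Let $N(s)=|\{i:p_i>s\}|$. The left side equals $\int_0^\infty N(s)N(s/\lambda)\,ds$. By the Cauchy–Schwarz inequality, this is at most $\sqrt\lambda\int_0^\infty N(s)^2\,ds$. The last integral equals $\sum_{i,j}\min\{p_i,p_j\}=1+2\sum_{i<j}\min\{p_i,p_j\}$. ∎
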